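# The Price of Removing the Coordinator: Minimax Regret of Silent Devices Sharing Two or More Resources

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Devices that offload recognition tasks jointly create the contention and congestion that determine their success. We ask how much they lose by learning without a coordinator. In our model, $M$ cooperating devices load $d\ge2$ resources. Every request succeeds with a common unknown probability, which is a $\nu$-Hölder function of the average load with a maximizer bounded away from the boundary. The devices share a clock and a random seed, but each observes only its own results. For every $\nu>0$ and every $M$, we prove that the minimax regret per device over $K$ steps is, up to powers of $\log(KM)$,

$$K\Big[(KM)^{-\frac{\nu}{2\nu+d}}+K^{-\frac{\nu}{d}}+K^{-\frac{\nu}{2\nu+d-2}}\Big].$$

A coordinator that sees everything also pays the first two terms. The third is the price of silence, and it is dominated when $\nu\le1$. When $\nu\ge1$, a large silent population has the regret exponent of a single learner in dimension $d-2$. The algorithm uses the unknown reward function itself as a computing element.

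**Index Terms**— multi-armed bandits, decentralized learning, wireless contention, cloud congestion, minimax regret

## 1. INTRODUCTION

A phone that sends video to a face recognition service uses two shared resources, airtime and processor time. It chooses how much of each to request and is told whether recognition succeeded. Atan et al. [1] treat this as a bandit problem in which contention and congestion do not depend on the devices' choices. For devices that do affect one another, they propose that the cloud learn the joint settings and recommend them.

Is that coordinator necessary? One device among many barely changes the load, so it has little power to signal to the others. Yet together the devices determine the load, and they collect $M$ times as much evidence as any one of them. We determine how much of this evidence they can use when the success probability is a common function of their average load.

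### 1.1. Relation to Prior Work

A single learner optimizing a $\nu$-Hölder function of $d$ variables has minimax regret $K^{(\nu+d)/(2\nu+d)}$, up to logarithms [2, 3]. In the Lipschitz case, federated learners reduce the leading term by the factor $M^{1/(d+2)}$ by exchanging messages with a server [4].

Our feedback structure, with hidden actions and independent rewards of common mean, comes from Chang et al. [5]. Its Lipschitz versions [6, 7] allow general functions of the joint action, and their bounds deteriorate as $M$ grows. Players can also exchange data through deliberate collisions [8, 9], or reach efficient outcomes through their influence on each other's payoffs [10]. These methods need an individual's action to be noticeable. Independent learning in large populations is studied in [11], where the target is an equilibrium.

Our construction borrows several ideas. Obtaining monomials from derivatives of a smoothed nonlinearity is classical for neural networks [12]. Representing a bit by an unreliable population, and restoring it with a cubic map, goes back to von Neumann [13]. We also use a common coin to break ties [14], computation by superposition [15], and barycentric spanners [16]. The added difficulty here is that the nonlinearity is unknown. It may occupy a tiny region that no device has enough data to detect, and every use of it incurs regret.

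### 1.2. Contribution

For $d\ge2$, with a shared seed and an interior optimum, Theorem 1 gives the minimax regret with and without a coordinator, up to logarithms. It has three consequences.

- For $\nu\le1$, a coordinator improves the regret by at most logarithmic factors, whatever the number of devices.
- For $\nu>1$, the same holds up to $M\approx K^{2/(2\nu+d-2)}$. Further silent devices bring no polynomial gain, although a coordinator can use them.
- For $\nu\ge1$ and $M$ beyond this threshold, the regret is $K^{(\nu+d-2)/(2\nu+d-2)}$. With two resources it is $\sqrt K$.

To see where the two dimensions come from, consider a bump of height $\varepsilon$ and width $r$. A device needs $\varepsilon^{-2}$ visits to detect it. After only $(r/\varepsilon)^2$ visits, however, the devices' weak reactions can shift their average load by $r$. This suffices to bring the load back to the bump and gather more evidence. Searching $r^{-d}$ locations should therefore take $\varepsilon^{-2}r^{2-d}$ steps. We turn this picture into an algorithm for the whole Hölder class and prove a matching lower bound.

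## 2. FORMALISM, ALGORITHM AND ANALYSIS

Fix $d\ge2$, $\nu>0$, $\Lambda>0$ and $h\in(0,1]$. All constants depend only on these parameters, which the devices know along with $K$ and $M$. Write $|\cdot|$ for the maximum norm and $B(u,\rho)$ for the cube of center $u$ and radius $\rho$.

At step $k\le K$, device $m$ chooses a normalized demand $a_k^m\in\mathcal A=B(0,1+h)$. The load is $z_k=M^{-1}\sum_m a_k^m$. Each device then receives its own independent Bernoulli result with mean $f(z_k)$.

Let $\ell=\lceil\nu\rceil$. The class $\mathcal F$ consists of the functions $f:\mathcal A\to[0,1]$ such that:

- the partial derivatives of orders $1,\dots,\ell-1$ are bounded by $\Lambda$;
- those of order $\ell-1$ are $(\nu-\ell+1)$-Hölder with constant $\Lambda$;
- the maximum $f^*$ is attained at some $z^*\in B(0,1)$.

Thus $|f(x)-f(y)|=O(|x-y|^{\nu\wedge1})$. On any cube of radius $s$ in $\mathcal A$, the function $f$ is within $O(s^\nu)$ of a polynomial of degree below $\ell$. We extend $f$ to $\mathbb R^d$ by projection onto $\mathcal A$ and put $\Delta=f^*-f$.

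**Definition 1 (Regret).** The regret is $\mathbb E\sum_{k\le K}\Delta(z_k)$. A policy is *silent* if each device uses only its own past results, its own independent randomness and a common random seed. A *coordinated* policy may use all past results. The minimax regrets over $\mathcal F$ are denoted by $R_{\rm sil}$ and $R_{\rm coord}$. ∎

Set
$$\varepsilon_0=\max\{(KM)^{-\nu/(2\nu+d)},\,K^{-\nu/d}\},\qquad \varepsilon_1=K^{-\nu/(2\nu+d-2)}.$$
Let $\varepsilon$ be the least power of two that is at least $\max(\varepsilon_0,\varepsilon_1)$, and let $r=\varepsilon^{1/\nu}$. Then
$$\Gamma:=\frac{\varepsilon}{r^2}+\frac1{M\varepsilon r^2}+\frac1\varepsilon\quad\text{satisfies}\quad\Gamma r^{2-d}\le3\varepsilon K.\tag{1}$$

Let $L=\lceil C_0\ln(2KM)\rceil$ for a sufficiently large constant $C_0$, and put
$$\theta=L^{-14},\qquad\gamma=L^{-16},\qquad\tau=L^{-20}.$$
The notation $\tilde O$ hides constant powers of $L$. Terms of order $2^{-L}$ are negligible against every fixed product of powers of $\varepsilon$, $r$ and $1/L$ that occurs below.

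A *halving tree* is obtained from a cube of side $S$ by bisecting the coordinates in cyclic order until the pieces have side $w$. All our trees have depth at most $L$. Each level whose boxes have longest side $D$ contains $O((S/D)^d)$ boxes. Since $d\ge2$,
$$\sum_{\text{nodes }Q}(\text{longest side of }Q)^2=O(LS^dw^{2-d}).\tag{2}$$

### 2.1. Computing Through the Shared Load

**Definition 2 (Register).** A register $X=(X^1,\dots,X^M)$ consists of one number or vector per device. Its *value* is $\bar X=M^{-1}\sum_mX^m$. Its *spread* is $\operatorname{sp}(X)=\max_m|X^m-\bar X|$. ∎

Affine combinations with public coefficients are computed locally. They act exactly on values, and spreads obey the triangle inequality. No device need know the value of a register.

Let $f_\sigma(u)=\mathbb Ef(u+\sigma G)$, where $G$ is standard Gaussian. To *measure* a register $Z$ at scale $\sigma$, device $m$ plays $Z^m+\sigma G_j$ for $j=1,\dots,n$, with fresh common Gaussians $G_j$. It records the average $W^m$ of its results.

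**Lemma 1.** Suppose that $\operatorname{sp}(Z)\le h/2$ and that $\Delta\le\delta$ on $B(\bar Z,L\sigma)\subset B(0,1+h/2)$. Except with conditional probability $2^{-L}$, all actions lie in $\mathcal A$, the regret incurred is at most $n\delta$, and
$$\operatorname{sp}(W)\le\frac L{\sqrt n},\qquad|\bar W-f_\sigma(\bar Z)|\le\frac{L(\delta+M^{-1/2})}{\sqrt n}+2^{-L}.$$
For $\sigma=0$, the last bound improves to $L/\sqrt{nM}$.

*Proof.* At most $K$ Gaussians are played, and each exceeds $L$ in norm with probability at most $2de^{-L^2/2}$. Apply Hoeffding's inequality to the variables $\Delta(\bar Z+\sigma G_j)\mathbf 1\{|G_j|\le L\}\in[0,\delta]$. Given the $G_j$, apply it to all $nM$ results together, and to each device's results with deviation $L/(2\sqrt n)$. The devices have identical conditional means, which gives the spread bound. The total failure probability is $O(K+M)e^{-L^2/2}$. ∎

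At most $K$ measurements, and at most $K$ of the switches in Lemma 3, begin before the horizon. By considering the first failure, all of them succeed with probability at least $1-1/K$. We work on this event throughout the upper bound. Outside it, actions are projected onto $\mathcal A$, and the contribution to expected regret is at most one.

Call $(\sigma,\delta)$ *admissible* if
$$r/L^4\le\sigma\le1,\qquad \varepsilon\le\delta\le\min\{1,L^{11}\sigma^{\nu\wedge1}\}.$$
In that case $\delta^2/\sigma^2=\tilde O(1+\varepsilon^2/r^2)$, so
$$\frac{\delta^2}{\varepsilon\sigma^2}+\frac1{M\varepsilon\sigma^2}+\frac1\varepsilon=\tilde O(\Gamma).\tag{3}$$

**Definition 3 (Site and Processor).** A *site* consists of an axis $i$, an admissible pair $(\sigma,\delta)$, and a register $U$ of spread at most $1/L$, such that $\Delta\le\delta$ on $B(\bar U,2L\sigma)\subset B(0,1+h/2)$. Its *strength* is $\kappa(\bar U,\sigma)^2$, where
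$$\kappa(u,\sigma)=\frac{\sigma^2\partial_i^2f_\sigma(u)}{2\delta}.$$
A *processor* is a pair of sites with the same $(\sigma,\delta)$. Its strength $\omega$ is the mean of theirs, and it is *strong* if $\omega\ge\theta$. A single site is regarded as a processor by repeating it. ∎

If $\Delta\le\delta$ on $B(u,L\sigma)$, then $\mathbb E\Delta(u+\sigma G)^2\le2\delta^2$. Differentiating the Gaussian density and applying Cauchy–Schwarz gives, for $j\ge1$,
$$\sigma^j|\partial_i^jf_\sigma(u)|\le\delta\sqrt{2\,j!},\qquad\sigma|\nabla_u\kappa|+\sigma|\partial_\sigma\kappa|=O(1).\tag{4}$$
The first bound uses the fact that the $j$th Hermite polynomial has second moment $j!$. In particular, $|\kappa|\le1$.

Each operation below has a *range* $D\in[\sigma,3]$, the distance by which its output can move the load. Put $\xi=\tau\sigma\sqrt{\varepsilon/\delta}/(LD)$.

**Lemma 2 (Product).** Let $X,Y$ be scalar registers with values in $[-2,2]$ and spreads at most $1/(L\sigma)$. At regret $\tilde O(\Gamma D^2)$, a processor yields a register $X\otimes Y$ whose spread is at most $\tau/(LD)$ and whose value is within $\xi$ of $\lambda\bar X\bar Y$, where
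$$\lambda=1-(1-\omega)^{L^{15}}\in[0,1].$$
With the same cost, spread and error, it yields a register for $\omega$.

*Proof.* Let $t_0,\dots,t_L$ be the Chebyshev nodes in $[-1,1]$. Choose weights such that $\sum_jw_jp(t_j)=p''(0)$ for every polynomial $p$ of degree at most $L$. Markov's inequality $\|p''\|_\infty\le L^4\|p\|_\infty$ and the $O(\log L)$ Lebesgue constant give $\sum_j|w_j|\le L^5$.

We first square a register $V$ with $|\bar V|\le5$ and spread at most $1/(L\sigma)$. At one site, measure each register $U+\sigma t_jVe_i$ at scale $\sigma$, using
$$n=\Big\lceil L^{90}D^2\Big(\frac{\delta}{\varepsilon\sigma^2}\Big(1+\frac1{M\delta^2}\Big)+\frac1{\delta^2}\Big)\Big\rceil$$
steps. Lemma 1 applies, and the regret is $\tilde O(\Gamma D^2)$ by (3). From the results $W_j$, form $\mathrm{Sq}(V)=\sum_jw_jW_j/(2\delta)$.

Let $F(t)=f_\sigma(\bar U+\sigma te_i)/(2\delta)$. Taylor's theorem and (4) give
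$$\Big|\sum_jw_jF(t_j\bar V)-\kappa\bar V^2\Big|\le\frac{L^5\,5^{L+1}}{\sqrt{(L+1)!}}\le2^{-L}.$$
Thus $\mathrm{Sq}(V)$ has value $\kappa\bar V^2+O(L^{-18}\xi)$ and spread at most $L^{-39}/D$.

Put $H(X,Y)=\mathrm{Sq}((X+Y)/2)-\mathrm{Sq}((X-Y)/2)$. Let $T(X,Y)$ be the average of $H(H(X,Y),1)$ over the two sites. Its value is $\omega\bar X\bar Y+O(L^{-18}\xi)$, so $T(1,1)$ represents $\omega$.

Finally, start from $Z_0=0$ and perform $L^{15}$ iterations of
$$Z_{t+1}=Z_t+T(X,Y)-T(Z_t,1).$$
Since $0\le\omega\le1$, errors at most add, and
$$\bar Z_t=(1-(1-\omega)^t)\bar X\bar Y+O(tL^{-18}\xi),\qquad\operatorname{sp}(Z_t)=O(tL^{-39}/D).$$
These bounds also keep every input to $\mathrm{Sq}$ within its limits. The last iterate is $X\otimes Y$. ∎

The devices generally do not know whether a processor is strong. The next operation therefore has a guarantee in both cases.

**Lemma 3 (Switch).** Let $E$ be a scalar register with $|\bar E|\le4$ and $\operatorname{sp}(E)\le1/(L\sigma)$. Let $X$ satisfy $|\bar X|\le2D$ and $\operatorname{sp}(X)\le1/L$. At regret $\tilde O(\Gamma D^2)$, a processor yields a register $\mathrm{Sw}(E,X)$ of spread at most $\tau$. Its value is within $\tau\sigma\sqrt{\varepsilon/\delta}$ of $b\bar X$ for some $b\in[0,1]$.

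If the processor is strong, then except with probability $2^{-L}$ we may take $b\in\{0,1\}$, with $b=1$ if $\bar E\ge\gamma$ and $b=0$ if $\bar E\le-\gamma$.

*Proof.* To *restore* a register $Y$, repeat $2L$ times the update
$$Y\leftarrow Y\otimes\frac{3-Y\otimes Y}{2}.$$
First restore $Y=E/4$. Then, $L$ times, add a fresh common random number $\pm1/4$ and restore again. Output $D\,[\frac{1+Y}2\otimes\frac XD]$, computed coordinatewise.

Let $g(x)=x(3-x^2)/2$, which maps $[-2,2]$ into $[-1,1]$. An update sends a value $x\in[-1.3,1.3]$ to within $2\xi$ of $\sqrt\lambda\,g(\sqrt\lambda x)$. Every updated value thus has modulus at most $1+2\xi$. This proves the first claim.

For a strong processor, $\lambda\ge1-e^{-L}$, so an update equals $g$ up to $3\xi$. On $[\gamma/4,0.7]$ it increases $x$ by a factor of at least $1.2$. On $[0.7,1.3]$ we have $|1-g(x)|\le|1-x|/2$. Since $g$ is odd, restoration takes every value of modulus between $\gamma/4$ and $1.3$ to within $7\xi$ of its sign. Later additions of $\pm1/4$ preserve that sign.

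Whatever the current value, an addition makes its modulus at least $1/4$ with probability at least $1/2$. Hence $Y$ settles near $\pm1$ except with probability $2^{-L}$. The output error is $O(D\xi)$, as required. ∎

We now use the switch to locate a strong site when none is known.

**Lemma 4 (Search).** Fix an axis, an admissible pair $(\sigma,\delta)$ and $\rho\in[\sigma,3/2]$. Suppose that $\operatorname{sp}(P)\le L^{-2}$ and that $\Delta\le\delta$ on $B(\bar P,\rho+3L\sigma)\subset B(0,1+h/2)$. At regret $\tilde O(\rho^d\varepsilon K)$, the devices can construct a site that has strength at least $7\theta$ whenever $\kappa(u,\sigma)^2\ge8\theta$ for some $u\in B(\bar P,\rho)$.

*Proof.* Take a halving tree of $B(\bar P,\rho)$ whose leaves have side in $(\gamma\sigma/2,\gamma\sigma]$. Each leaf center is represented by $P$ plus a public offset.

Work upward. At a node $Q$, let $U_0,U_1$ be the children's sites, and let the range $D$ be the larger of $\sigma$ and the longest side of $Q$. Compute strength registers $E_0,E_1$ for the two sites separately. Then use the pair $(U_0,U_1)$ as a processor and set
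$$U_Q=U_0+\mathrm{Sw}(E_1-E_0,\,U_1-U_0).$$

Even for a weak processor, $\bar U_Q$ is within $\tau\sigma$ of the segment joining $\bar U_0$ and $\bar U_1$. By induction, it is within $L\tau\sigma$ of $Q$, and $\operatorname{sp}(U_Q)\le L^{-2}+L\tau$. Hence every $U_Q$ is a site and every operation has valid inputs.

Suppose that $u$ exists. By (4), its leaf has strength at least $8\theta-O(\gamma)$. Follow the path from that leaf to the root. If the current site has strength at least $7\theta$, its parent's processor is strong. The parent then selects a child whose strength is within $\gamma+2\xi$ of the larger one. The position error loses a further $O(\tau)$ by (4). The total loss along the path is $O(L\gamma)<\theta$, so the root site has strength at least $7\theta$.

The cost follows from (1) and (2). ∎

**Lemma 5 (Agreement).** At regret $\tilde O(\Gamma)$, the devices can unanimously accept or reject a site. They accept only strong sites, and they accept every site of strength at least $5\theta$.

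*Proof.* Using the site itself at range one, compute its strength register $E$ and then $Y=\mathrm{Sw}(E-4\theta,1)$. Device $m$ accepts if $E^m\ge2\theta$ and $Y^m>1/2$.

Every $E^m$ is within $2\tau$ of $\omega$, so all devices reject if $\omega<\theta$. Otherwise every $Y^m$ is within $2\tau$ of a common bit $b$. If $b=0$, all reject. If $b=1$, then $\omega>3\theta$, so all accept. Finally, $\omega\ge5\theta$ forces $b=1$. ∎

Tile $B(0,1)$ by $s^{-d}$ *cells* of dyadic radius $s\in(r/2,1]$, identified with their centers $c$. A *hidden bit* is a register with value within $\tau$ of $0$ or $1$ and spread at most $\tau/s$. Individual devices may be unable to read it. It remains a hidden bit when $s$ decreases.

**Lemma 6 (Hidden Computation).** Given a strong site with parameters $(\sigma,\delta)$ and $\sigma\le s$, each of the following costs regret $\tilde O(\varepsilon K)$.

(a) Compare $\tilde O(s^{-d})$ registers, with values in $[-2,2]$ and spreads at most $1/(Ls)$, against public thresholds in $[-2,2]$. The answers are hidden bits, correct whenever the difference is at least $\gamma$ in modulus. The values can also be converted to hidden binary numbers with error $O(1/L)$.

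(b) Evaluate a Boolean circuit of size $\tilde O(s^{-d})$ on hidden bits, and reveal $\tilde O(1)$ output bits to all devices.

(c) *Routing.* Suppose that each cell has a hidden flag, that at least one flag is set, and that each flagged cell has a hidden point $y_c$ inside it, given to $L$ binary places. Construct for every cell a register $P_c$ of spread at most $L^{-2}$. Its value is within $\sigma\sqrt{\varepsilon/\delta}/L^2$ of $y_c$ if $c$ is flagged, and of some flagged cell's point otherwise.

*Proof.* At range $s$, the register $\mathrm{Sw}(E-t,s)/s$ is a hidden bit comparing $\bar E$ with $t$. Comparing $3/2-B_1-B_2$ with zero gives a NAND gate. Counting the answers for thresholds spaced $1/L$ apart digitizes a value. Each comparison costs $\tilde O(\Gamma s^2)$. To reveal a bit $B_1$, compute $\mathrm{Sw}(B_1-1/2,1)$ at range one and let each device round its entry. With (1), this proves (a) and (b).

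For (c), use the halving tree of the cells. Call a node $Q$ *live* if it contains a flagged cell, and let $y_Q$ be the point of its first flagged cell. Put $v_{\rm root}=y_{\rm root}$. For other live nodes put $v_Q=y_Q-y_{\rm parent}$, and for the rest put $v_Q=0$. A circuit of size $\tilde O(s^{-d})$ computes these vectors. Along the path from the root to $c$, they sum to the point of the last live node.

Let $D$ be the longest side of the parent of $Q$, with $D=2$ at the root. Then $|v_Q|\le D$. Write each coordinate of $v_Q$ as its positive part minus its negative part. Convert each binary digit $B_1$ of weight $2^{-j}\le D$ by $\mathrm{Sw}(B_1-1/2,2^{-j})$ at range $D$. This is done once per node, so (1) and (2) bound the cost.

Sum the converted vectors along the path to obtain $P_c$. It involves $O(L^2)$ switch outputs, which gives the stated error and spread. ∎

Routing lets the devices avoid discarded cells without knowing which cells were discarded.

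### 2.2. Silent Load Learning

A *reading at level* $\eta$ takes $O(s^{-d})$ routed registers and measures each at scale zero for $\lceil L^5(s^2+1/M)/\eta^2\rceil$ steps. It subtracts the first result from all of them, divides by $\eta$, and digitizes.

Suppose that $\Delta\le3\eta/2$ at these points. By Lemmas 1 and 6, the reading returns hidden numbers
$$\frac{f(\bar P)-f_0}{\eta}+O(1/L),\tag{5}$$
where $f_0$ is the value of $f$ at the first point. If $\varepsilon\le\eta\le\delta$ and $(s,\delta)$ is admissible, its regret is $\tilde O(\varepsilon K)$ by (1) and (3).

The algorithm has a coarse stage and a fine stage. In coarse iteration $j$, the *halo* of a cell is $B(c,R_js)$, where $R_j=1+h/2-jh/(4L)$. There are fewer than $L$ iterations, so $R_j\ge1+h/4$. Put
$$\sigma_+=s/L^3,\qquad\sigma_-=\min\{(\delta/L)^{1/\nu},\,\sigma_+/\ell\}.$$
The *search scales* are the numbers $\sigma_+(1-\gamma)^t\ge\sigma_-$, for $t=0,1,\dots$

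In the fine stage, polynomials on a cell are written in the coordinates $(z-c)/s$. Let $\phi(z)\in\mathbb R^N$ list the monomials of degree below $\ell$. For a nonempty compact subset $S$ of the cell, choose $N$ vectors from $\phi(S)\cup\{\varepsilon e_1,\dots,\varepsilon e_N\}$ whose absolute determinant is at least half the maximum. A *design* for $S$ consists of the chosen points of $S$, padded to $N$ points with any point of $S$. By Cramer's rule, every polynomial $p$ of degree below $\ell$ satisfies
$$\max_S|p|\le2N\Big(\max_{\rm design}|p|+\varepsilon\max|\text{coefficients of }p|\Big).\tag{6}$$

**Algorithm: Silent Load Learning**

**Initialization:** Set $s=\delta=1$ and $j=0$. The only cell is active. Activity flags are stored as hidden bits.

**Coarse stage.** While $\delta>L\varepsilon$ and $s>r$:

1. Route to the centers of the active cells, obtaining the registers $P_c$. If $s=1$, take $P_c=0$.
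2. For every cell, axis and search scale, apply Lemma 4 around $P_c$ with $\rho=(R_j+R_{j+1})s/2$.
3. If $s=1$, select the first resulting site that Lemma 5 accepts, if any. If $s<1$, compute each site's strength at range $s$ and compare it with $6\theta$. Reveal the index of the first site that passes, if any, and select that site.
4. If a site was selected, use it for Lemma 6 from now on. Split all cells, let them inherit their flags, and halve $s$.
5. Otherwise, take a reading of the $P_c$ at level $\delta$. Deactivate each cell whose number is more than $2^{-d-2}$ below the largest active cell's number. Halve $\delta$. If $s=1$, only halve $\delta$.
6. Increase $j$ by one.

**Fine stage.** Set $\eta=\delta$. Let $S_c$ be the cell itself if it is active, and empty otherwise. These sets are described by hidden bits. While $\eta>L\varepsilon$:

7. Flag the nonempty sets $S_c$ and compute their designs. Route once for each of the $N$ design indices, and take one reading of all these registers at level $\eta$.
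8. For each flagged cell, find a polynomial $p_c$ of degree below $\ell$ that fits its $N$ numbers within $C_1/L$ and has coefficients bounded by $C_1/\eta$. Here $C_1$ is a large constant.
9. Compute $v=\max_c\max_{S_c}p_c$ within $1/L$. Replace $S_c$ by $S_c\cap\{p_c\ge v-1/4\}$, and halve $\eta$.

**Exploitation:** If $s=1$, play zero. Otherwise route to one point of each nonempty $S_c$, and play the first routed register until the horizon.

### 2.3. Analysis of Silent Load Learning

The schedule depends on the data only through the decisions in step 3. These are unanimous, so the devices stay synchronized.

**Lemma 7.** Throughout the coarse stage:

(i) $z^*$ lies in an active cell;

(ii) $\Delta\le\delta$ on every active halo;

(iii) $\delta=O(L^7s^{\nu\wedge1})$, and if $s<1$, the last selected site is strong and has scale at most $s$.

Each iteration has regret $\tilde O(\varepsilon K)$.

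*Proof.* The claims hold initially. Assume that they hold at the start of an iteration. Claim (iii) and the loop conditions make $(s,\delta)$ and all searched pairs $(\sigma,\delta)$ admissible.

Each $\bar P_c$ is within $s/L^2$ of an active center. The radius $\rho$ differs from both $R_js$ and $R_{j+1}s$ by $hs/(8L)$. Hence $B(\bar P_c,\rho+3L\sigma_+)$ lies in an active halo, and Lemma 4 applies. For an active cell, the searched cube also contains its next halo $B(c,R_{j+1}s)$. There are $\tilde O(s^{-d})$ searches, so Lemmas 2 and 4–6 give the cost.

*Case 1: a site is selected.* It is strong, so $|\kappa|\ge L^{-7}$. On the other hand,
$$\sigma^2\partial_i^2f_\sigma(u)=\mathbb E\big[(f(u+\sigma G)-f(u))(G_i^2-1)\big]=O(\sigma^{\nu\wedge1}).$$
Since $\sigma\le s/2$, claim (iii) holds after splitting. The new halos lie inside the old ones, which preserves (i) and (ii).

*Case 2: no site is selected.* Then all constructed sites have strength below $7\theta$. Lemma 4 and (4) give $|\kappa(u,\sigma)|=O(L^{-7})$ on every searched cube, for every axis and every $\sigma\in[\sigma_-,\sigma_+]$.

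The heat equation $\partial_\sigma f_\sigma=\sigma\sum_i\partial_i^2f_\sigma$ now gives $|f_\sigma-f_{\sigma_+}|=O(\delta L^{-6})$ for these scales. An $\ell$th finite difference annihilates polynomials of degree below $\ell$. Taking the step $\sigma_-G$ and averaging, we get
$$f(u)=\sum_{t=1}^{\ell}(-1)^{t+1}\binom\ell t f_{t\sigma_-}(u)+O(\sigma_-^\nu+2^{-L}).$$
The coefficients sum to one, so $|f-f_{\sigma_+}|=O(\delta/L)$.

On the next halo of an active cell, $f_{\sigma_+}$ differs from its multilinear corner interpolant by
$$O\big(s^2\max_i\sup|\partial_i^2f_{\sigma_+}|\big)=O(\delta/L).$$
Consequently $\Delta$ is within $O(\delta/L)$ of its own multilinear interpolant on that halo.

The corner values lie in $[0,\delta]$, and the interpolant at the center is their mean. Therefore
$$\Delta\le2^d\Delta(c)+O(\delta/L)\quad\text{on the next halo}.\tag{7}$$
The interpolant has slope $O(\delta/s)$, so also $f(\bar P_c)=f(c)+O(\delta/L)$.

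In the active cell containing $z^*$, every corner has interpolation weight at least $(h/12)^d$ at $z^*$. As $\Delta(z^*)=0$, all its corner values are $O(\delta/L)$. This cell therefore survives step 5, by (5).

Every survivor has $\Delta(c)\le2^{-d-2}\delta+O(\delta/L)$. By (7), $\Delta\le\delta/2$ on its next halo. This proves (i) and (ii), and halving $\delta$ preserves (iii). ∎

For the fine stage we use the following result [17]. When the number of variables and the degree are fixed, feasibility of a system of polynomial inequalities with rational coefficients is decidable in time polynomial in its bit length. Bisection then approximates feasible points and maxima in a box in polynomial time.

**Lemma 8.** Each fine iteration has regret $\tilde O(\varepsilon K)$. The exploitation load satisfies $\Delta=O(L\varepsilon)$.

*Proof.* Each $S_c$ is described by $O(L)$ inequalities of fixed degree. A design is found by $O(L)$ feasibility tests on determinants, in at most $Nd$ variables, followed by bisection. Round the design points to $L$ binary places. Step 8 is then a linear program with $L^{O(1)}$ input bits, whatever the iteration.

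The calculations in steps 7–9 thus take $L^{O(1)}$ bit operations per cell, together with one maximum over cells. They have Boolean circuits of size $\tilde O(s^{-d})$, and Lemma 6 applies.

If the coarse stage ends with $\delta\le L\varepsilon$, the exploitation load lies in an active halo and we are done. Otherwise it ended with a split. Then $r/2<s\le r$, and the selected site's parameter is the current $\delta$.

We show inductively that $z^*$ lies in some $S_c$ and that $\Delta\le\eta$ on all of them. Lemma 7 gives this initially.

First consider the routing error. On an active halo, $\Delta$ is within $O(\varepsilon)$ of a polynomial $q$ of degree below $\ell$. After adding a constant, $0\le q=O(\delta)$. Equivalence of norms on polynomials bounds its second derivatives by $O(\delta/s^2)$. For $z\in S_c$ and $t=(hs/4)\sqrt{\eta/\delta}$,
$$0\le q(z\pm te_i)\le O(\eta)\pm t\,\partial_iq(z).$$
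Hence $|\nabla q(z)|=O(\sqrt{\eta\delta}/s)$.

Routing and rounding move a point by $O(s\sqrt{\varepsilon/\delta}/L^2)$. They therefore change $f$ by $O(\varepsilon+\eta/L^2)$, which is $O(\eta/L)$ whenever $\eta\ge L\varepsilon/2$. Thus the reading is valid and has the claimed cost, and (5) also holds at the exact design points.

The Taylor polynomial of $(f-f_0)/\eta$ on the cell has coefficients $O(1/\eta)$ and error $O(1/L)$. So step 8 is feasible. Applying (6) to the difference between this polynomial and $p_c$ gives
$$|p_c-(f-f_0)/\eta|=O(1/L)\quad\text{on }S_c.$$
Step 9 therefore keeps $z^*$, and every retained point has $\Delta\le\eta/4+O(\eta/L)\le\eta/2$.

At termination $L\varepsilon/2<\eta\le L\varepsilon$. The same routing estimate then bounds the gap of the exploitation load. ∎

We turn to lower bounds. Fix a smooth function $\psi$ with values in $[0,1]$, with $\psi(0)=1$ and support in the interior of $B(0,1)$. For small $\rho$, put
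$$f_c(z)=\tfrac12+\eta\,\psi\big((z-c)/\rho\big),\qquad\eta=c_0\rho^\nu\le\tfrac14.$$
For a small constant $c_0$ and $c\in B(0,1)$, this function belongs to $\mathcal F$. Choose $J\ge(4\rho)^{-d}\ge4$ centers whose open cubes of radius $2\rho$ are disjoint. Write $\mathbb P_c$ for the law under $f_c$, and $\mathbb P_0$ for the law under the constant $1/2$.

**Lemma 9.** $R_{\rm coord}=\Omega(1+K\varepsilon_0)$.

*Proof.* This is the standard argument. Let $T_c$ count the steps with $|z_k-c|<\rho$, and choose $c$ with $\mathbb E_0T_c\le K/J$. The two laws agree until the first such step, and each such step contributes at most $4M\eta^2$ to their divergence. Their total variation distance is therefore at most
$$\min\big\{K/J,\,(2M\eta^2K/J)^{1/2}\big\}.$$
This is at most $1/4$ when $\rho$ is a small constant multiple of $\varepsilon_0^{1/\nu}$. Then $\mathbb E_cT_c\le K/2$, and the regret is at least $\eta K/2$. Applying the bound to the first step alone gives $\Omega(1)$. ∎

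**Lemma 10.** $R_{\rm sil}=\Omega\big(K\varepsilon_1/\sqrt{\ln(2K)}\big)$.

*Proof.* Take $\rho=c_1K^{-1/(2\nu+d-2)}$ for a small constant $c_1$. If $M\rho^2<64\ln(2dK)$, then $\varepsilon_0=\Omega(\varepsilon_1/\sqrt{\ln(2K)})$, and Lemma 9 suffices. Assume the opposite inequality.

Under $\mathbb P_0$, each device sees its own fair coins. Given the seed, the devices' action sequences are therefore independent. Put
$$\mu_k=\mathbb E_0[z_k\mid\text{seed}],\qquad I_c=\{k:|\mu_k-c|<2\rho\}.$$
Some center satisfies $\mathbb E|I_c|\le K/J$. For this center, $|I_c|\le2K/J$ with probability at least $1/2$. Condition on such a seed.

Let $\mathcal E$ be the event that $|z_k-\mu_k|\ge\rho$ for some $k$. Hoeffding's inequality gives
$$\mathbb P_0(\mathcal E)\le2dKe^{-M\rho^2/8}\le e^{-M\rho^2/16}.$$

Consider an auxiliary law $\mathbb P'$ that uses $f_c$ at the times in $I_c$ and $1/2$ at all other times. Before $\mathcal E$ occurs, the load can meet the bump only at times in $I_c$. Hence $\mathbb P_c(\mathcal E)=\mathbb P'(\mathcal E)$. Moreover, $\mathrm{KL}(\mathbb P'\|\mathbb P_0)\le4M\eta^2|I_c|$. Data processing for the indicator of $\mathcal E$ yields
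$$\mathbb P_c(\mathcal E)\le\frac{4M\eta^2|I_c|+\ln2}{M\rho^2/16}\le\frac{128\eta^2K}{J\rho^2}+\frac18\le\frac12.$$
The last step holds because $\eta^2K/(J\rho^2)=O(c_1^{2\nu+d-2})$.

Thus, with unconditional probability at least $1/4$, the load meets the bump at most $2K/J\le K/2$ times. The regret is at least $\eta K/8$. ∎

The number of devices cancels in the last display. More devices collect proportionally more evidence, but moving their average also requires proportionally more evidence.

**Theorem 1.** Fix $d\ge2$, $\nu>0$, $\Lambda>0$ and $h\in(0,1]$. There are constants $c,C>0$ such that, for the class $\mathcal F$ and all $K,M\ge1$,
$$\frac{cK(\varepsilon_0+\varepsilon_1)}{\sqrt{\ln(2K)}}\le R_{\rm sil}\le CK(\varepsilon_0+\varepsilon_1)\ln^C(3KM),$$
$$c(1+K\varepsilon_0)\le R_{\rm coord}\le C(1+K\varepsilon_0)\ln^C(3KM).$$

*Proof.* The lower bounds follow from Lemmas 9 and 10, since a coordinator can run any silent policy.

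The silent algorithm has $O(L)$ iterations, each of regret $\tilde O(\varepsilon K)$ by Lemmas 7 and 8. Exploitation adds $O(L\varepsilon K)$, and failures add at most $1\le\varepsilon K$. These bounds remain valid if the horizon interrupts an iteration.

A coordinator can run steps 7–9 directly, starting from $\eta=1$ and the set $B(0,1)$, with $\varepsilon_0$ in place of $\varepsilon$. Before each iteration it subdivides the cells and surviving sets until $s^\nu\le\eta/L$. It plays each design point exactly, for $\lceil L^4/(M\eta^2)\rceil$ steps, and pools the results.

Both the approximation and sampling errors are then $O(\eta/L)$, so the fitting and elimination argument of Lemma 8 applies. For $\varepsilon_0\le\eta\le1$, an iteration has regret
$$\tilde O\Big(\eta^{1-d/\nu}\Big(1+\frac1{M\eta^2}\Big)\Big)=\tilde O(1+K\varepsilon_0).$$
There are $O(L)$ iterations, and exploitation adds $O(L\varepsilon_0K)$. ∎

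## 3. NUMERICAL RESULTS

Table 1 evaluates the exponents in Theorem 1; it does not report simulations. In the first two rows, silence costs nothing in the exponent. In the third, a coordinator has polylogarithmic regret, while silent devices need about $\sqrt K$. In the last row, silent devices sharing four resources have the exponent of one device with two resources.

**Table 1.** Exponent of $K$ in the minimax regret per device.

| Resources $d$ | Smoothness $\nu$ | One device | $K^2$ silent devices | $K^2$ coordinated devices |
|---|---|---|---|---|
| 2 | 1/2 | 5/6 | 3/4 | 3/4 |
| 2 | 1 | 3/4 | 1/2 | 1/2 |
| 2 | 2 | 2/3 | 1/2 | 0 |
| 3 | 2 | 5/7 | 3/5 | 1/3 |
| 4 | 2 | 3/4 | 2/3 | 1/2 |

## 4. CONCLUSIONS

For cooperating devices with a shared seed and a common Hölder reward of their average load, we determined the value of a coordinator up to logarithms. The result assumes an interior optimum and covers every smoothness, every population size and any $d\ge2$. Silent devices obtain the full statistical benefit of their number until they reach a barrier whose exponent is that of a single learner with two fewer dimensions.

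The powers of the logarithm are very large, so the algorithm establishes a limit and is not a practical protocol. We have not settled the case of one resource, optima on the boundary, policies without a shared seed, or success probabilities that also depend directly on a device's own setting, as they do in [1].
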